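# Stochastic Gradient Descent Is Sample-Optimal for Single-Index Models Among All Small-Memory Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) learns a Gaussian single-index model with generative exponent $k\ge3$ in dimension $d$ from about $d^{k/2}$ samples, although about $d$ samples determine the answer. We prove that this gap is forced by the small memory of SGD. For every such model with a bounded likelihood ratio, every one-pass algorithm with $d^{1+o(1)}$ bits of memory needs $d^{k/2-o(1)}$ samples, however much computation it uses. When $k$ is even, the same bound holds with $d^{5/4}$ bits. For every $k\ge 3$, learning from $d^{1+o(1)}$ samples requires $d^{2-o(1)}$ bits. These results are unconditional and hold at constant signal strength.

## 1 Introduction

We study the problem of recovering a unit vector $\theta\in\mathbb R^d$ from a stream of independent samples $w=(x,y)$ with law

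$$P_\theta(dx,dy)=\ell(\langle\theta,x\rangle,y)\,P_0(dx,dy),\qquad P_0=N(0,\mathrm{Id})\otimes P_y. \tag{1}$$

Here $P_y$ is the law of the label, and each $\ell(\cdot,y)$ is a probability density with respect to $N(0,1)$. The family includes single-index models, in which $y$ depends on a Gaussian input $x$ only through $\langle\theta,x\rangle$. It also includes non-Gaussian component analysis, in which there is no label.

De Sa, Olukotun and Ré [1] showed that an SGD method called Alecton solves several rank-one recovery problems from a random start. It uses $O(d\log d)$ samples and stores a single vector. They also showed that no step size rule improves its dependence on the accuracy. A broader question is whether *any* algorithm with the memory of SGD can use substantially fewer samples.

In phase retrieval and principal component analysis, the signal appears in the second moment, and only a logarithmic factor is at stake. If the signal first appears in the $k$-th moment, suitable forms of SGD need about $d^{k/2}$ samples [3, 4]. Exhaustive search over stored data needs only about $d$ [4]. The main evidence that $d^{k/2}$ is optimal has come from restricted models of computation, such as statistical queries and low-degree polynomials.

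This paper proves that it is optimal under a restriction on memory alone. The contributions are as follows.

- We determine the exponent of the one-pass sample complexity with $d^{1+o(1)}$ bits. It is $k/2$, and minibatch SGD attains it.
- For even $k$, we show that the exponent remains $k/2$ with $d^{5/4}$ bits. Thus polynomially more memory than SGD uses does not improve the exponent.
- We prove a tradeoff for all subquadratic memory sizes. It implies that a nearly linear sample size requires nearly quadratic memory.
- We develop a technique that accounts for the information an algorithm forgets. This allows us to treat constant signal strength, where a few stored samples are already informative.

### 1.1 Related Work

Ben Arous, Gheissari and Jagannath [2] analyzed online SGD for single-index models. Damian, Nichani, Ge and Lee [3] reached $d^{k/2}$ by smoothing the loss. Damian, Pillaud-Vivien, Lee and Bruna [4] defined the generative exponent, gave a partial-trace algorithm, and proved matching statistical query and low-degree lower bounds. Statistical query bounds for the unlabeled problem go back to Diakonikolas, Kane and Stewart [5].

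The closest work on memory is by Dudeja and Hsu [6]. For tensor PCA and related problems, they bound the product of the normalized sample size, the number of passes, and the memory from below by about $d^{\lceil(k+1)/2\rceil}$. They allow several passes, which we do not. Their bound for non-Gaussian component analysis requires a signal strength that vanishes polynomially in $d$. Their reduction to blackboard communication faces an obstacle at constant signal strength: a blackboard never forgets, and publishing about $d$ samples reveals $\theta$.

A recent preprint [7] proves one-pass tradeoffs for high-dimensional problems indexed by an order parameter $m$. It obtains $\Omega(d^{2(1-1/m)})$ bits at $O(d)$ samples. At polylogarithmic memory, its sample bounds are tight up to a constant factor in the exponent. For the model (1), we obtain the exact sample exponent at the memory of SGD, and the memory exponent $2$ at nearly linear sample size. Tradeoffs for sparse planted structures appear in [8].

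Raz [9] and Garg, Raz and Tal [10] proved memory–sample lower bounds for discrete learning problems. Results for linear regression [11, 12] concern the dependence on accuracy.

We borrow three ideas. Stopping a computation when it learns too much comes from [9]. Distributing a memory budget over time by the chain rule is common in streaming lower bounds, for example [13]. Replacing a process by a Markov chain with the same marginals is the Markovian projection of Gyöngy [14].

## 2 Algorithmic Derivation

We first derive the algorithm that the lower bound will match. It is a minibatch version of the method in [3, 4].

Throughout, $k$ is fixed and $d\to\infty$. We write $a\lesssim b$ when $a\le d^{o(1)}b$. Let $H_j$ be the orthonormal Hermite polynomials, and expand

$$\ell(z,y)=1+\sum_{j\ge1}\zeta_j(y)H_j(z).$$

The *generative exponent* is the least $k\ge1$ for which $\lambda^2=\mathbf E\,\zeta_k(y)^2$ is positive.

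Let $\mathbf H_k(x)$ be the Hermite tensor, normalized so that $\langle\mathbf H_k(x),v^{\otimes k}\rangle=H_k(\langle v,x\rangle)$ for unit $v$. Then $\lambda^{-2}\zeta_k(y)\mathbf H_k(x)$ is an unbiased sample of $\theta^{\otimes k}$. Contracting pairs of indices reduces its order. For $1\le j\le k$ with $j\equiv k\pmod 2$, define

$$G_j(v;w)=\lambda^{-2}\zeta_k(y)\,\mathbf H_k(x)\big[\,\cdot\,,v^{\otimes(j-1)},\mathrm{Id}^{\otimes(k-j)/2}\big].$$

This is a stochastic gradient of $\langle\theta,v\rangle^j/j$.

> **Algorithm 1: Normalized minibatch SGD**
>
> **Require:** $0<\epsilon<1/4$.
>
> 1. Draw $v$ uniformly from the unit sphere.
> 2. For $i=1,\dots,\lceil1/\epsilon\rceil+2$:
>    - If $k$ is even, set $j=2$. If $k$ is odd, set $j=1$ for $i=1$ and $j=3$ afterwards.
>    - Average $G_j(v;w)$ over $\lceil d^{k/2+4\epsilon}\rceil$ fresh samples.
>    - Replace $v$ by the normalized average.
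> 3. Return $v$.

For even $k$, this is stochastic power iteration on unbiased samples of $\theta\theta^T$. It is therefore a minibatch analogue of the angular phase of Alecton.

**Analysis.** The difficulty in proving optimality is that an algorithm with $S$ bits can store about $S/d$ samples. It can therefore gain information about $\theta$ at a constant rate throughout the stream, by replacing old samples with new ones. Adding up these gains gives no useful bound. We must show that nearly all of this information is lost again.

## 3 Lower Bound Analysis

Let $\theta$ be drawn from the uniform measure $\pi$ on the unit sphere. We use a weak notion of success, which makes the lower bound stronger.

**Definition 1.** A unit vector $\hat\theta$ is a *$c$-success* if $|\langle\hat\theta,\theta\rangle|\ge d^{-c}$.

The theorem has three conditions.

**Condition 1 (Bounded Likelihood).** We have $0\le\ell\le M$, where $M=d^{o(1)}$.

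**Condition 2 (Generative Exponent).** We have $\zeta_1=\dots=\zeta_{k-1}=0$ almost surely.

**Condition 3 (Memory).** The algorithm has states $U_t\in\{0,1\}^S$, with $U_0$ fixed. Each $U_t$ is a measurable function of $(t,U_{t-1},w_t)$, and the output $\hat\theta$ is a function of $U_N$. All of these may also depend on $\ell$ and on an independent random string of any length.

The work and the scratch space used within one update are unrestricted.

**Theorem 1.** *Fix $k\ge3$, $s\in[1,2)$ and $n$, and suppose that one of the following holds:*

*(i)* $\displaystyle n<\min\Big\{\frac k2-\frac{k-2}{k-1}(s-1),\ \ 1+(k-2)(2-s)\Big\}$;

*(ii) $k$ is even, $s\le5/4$, and $n<k/2$.*

*Then there is a constant $c>0$ with the following property. Under Conditions 1–3, with $S\lesssim d^s$ and $N\le d^n$, the probability of a $c$-success is at most $d^{-c}$ for all large $d$.*

The matching upper bound is essentially known [3, 4]. We include a proof in order to account for memory.

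**Proposition 1.** *If Condition 1 holds and $\lambda\gtrsim1$, then Algorithm 1 can be run with $O(d\log d)$ bits. It returns $v$ with $|\langle v,\theta\rangle|=1-o(1)$ with probability $1-o(1)$.*

The bound in (i) equals $k/2$ at $s=1$, and it exceeds $1$ for every $s<2$. This gives the following consequence.

**Corollary 1.** *Fix a model (1) with bounded $\ell$ and generative exponent $k\ge3$.*

1. *The optimal one-pass sample exponent with $d^{1+o(1)}$ bits is $k/2$.*
2. *If $k$ is even, it is still $k/2$ with $d^{5/4}$ bits.*
3. *Reaching constant correlation with constant probability from $d^{1+o(1)}$ samples requires $d^{2-o(1)}$ bits.*

### 3.1 Splicing Technique

The full proof is in Appendix A. We outline it here.

We choose an information threshold $I$ between $\sqrt d$ and $d$. A dyadic time interval is *overloaded* if the states at its two ends have a likelihood ratio above $e^I$ at the true $\theta$. If no interval is overloaded, the final state knows too little to succeed.

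Consider the first overloaded interval. All earlier intervals and all of its subintervals carry limited information. Hence the posterior of $\theta$, given any logarithmic number of states, has density at most $\exp(d^{o(1)}I)$.

A density bound still allows the posterior to lean toward one direction. The *flattening lemma* reduces this bias. It adds a noisy observation of $\theta$ to the analysis and follows a high moment of the likelihood ratio through time. Forgetting can only decrease that moment.

The *splicing inequality* then bounds the information in the interval by a sum of one-sample terms. The $t$-th term measures how well sample $t+1$ is predicted by the posterior given a few past states and the final state. The final state can bias the samples, but its total budget for doing so is about $S$. Because the posteriors are flat, each unit of information costs many bits of this budget. The budget is too small to reach $I$.

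## 4 Application Examples

### 4.1 Classification

Suppose that $y$ takes finitely many values, with a fixed conditional law given $z=\langle\theta,x\rangle$. Then $\ell(z,y)=\mathbf P(y\mid z)/\mathbf P(y)$ is bounded. Corollary 1 therefore covers every such model with $k\ge3$, including deterministic and discontinuous rules.

Every exponent occurs. Let $g$ be the degree-$k$ orthogonal polynomial for the Gaussian weight on $[-1,1]$, extended by zero and scaled so that $|g|\le1$. Binary labels with $\mathbf P(y=1\mid z)=(1+g(z))/2$ have generative exponent $k$.

### 4.2 Noisy Regression

Let $y=f(\langle\theta,x\rangle)+\xi$, where $f$ is bounded and measurable and $\xi$ is Gaussian with a fixed positive variance. Then $\ell(z,y)\le e^{C(1+|y|)}$.

Replace $\ell(\cdot,y)$ by $1$ when $|y|>C'\sqrt{\log d}$. For large $C'$, this changes a sample with probability at most $d^{-k}$. It preserves Condition 2 and gives $M=e^{O(\sqrt{\log d})}$. Theorem 1 and Proposition 1 thus apply to the original model.

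### 4.3 Non-Gaussian Component Analysis

Let the label be constant. The data are then standard Gaussian orthogonally to $\theta$, and have some other law along $\theta$. Theorem 1 applies whenever this law has a bounded density relative to $N(0,1)$ and matches its first $k-1$ moments.

### 4.4 Discussion

Outside the cases in Corollary 1, we do not know whether the tradeoff is tight. It is natural to conjecture that $d^{k/2-o(1)}$ samples are needed for every $s<2$, but we have not proved this. The proof also does not cover multiple passes or noiseless real-valued labels.

## 5 Conclusion

For single-index models with a bounded likelihood ratio, SGD attains the best sample exponent available to any one-pass algorithm with comparable memory. The exponent $k/2$ predicted by statistical queries and low-degree polynomials is therefore an unconditional limit for these algorithms.

## References

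1. C. De Sa, K. Olukotun, C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. ICML, 2015.
2. G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
3. A. Damian, E. Nichani, R. Ge, J. D. Lee. Smoothing the landscape boosts the signal for SGD. NeurIPS, 2023.
4. A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
5. I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
6. R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
7. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
8. S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
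9. R. Raz. A time-space lower bound for a large class of learning problems. FOCS, 2017.
10. S. Garg, R. Raz, A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.
11. V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
12. OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, 2026.
13. M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.
14. I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. Probab. Theory Related Fields, 1986.
15. F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.
16. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
17. S. Aida, T. Masuda, I. Shigekawa. Logarithmic Sobolev inequalities and exponential integrability. J. Funct. Anal., 1994.

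## A Proofs of Main Results

### A.1 Definitions

A quantity is *negligible* if it is $d^{-\omega(1)}$. All estimates are uniform over algorithms, times and states.

By averaging, we may fix the algorithm's random string. Since an algorithm may ignore samples, we may also assume that $n\ge1$ and that $N\in[d^n,2d^n)$ is a power of two. Set

$$T=Nd^{-k/2},\qquad I=d^{\iota},\qquad \iota=1-\frac{n-1}{k-2}-\eta.$$

Choose the constant $\eta>0$ so small that $\iota>1/2$ and, in case (i),

$$s-1+\max\Big\{0,\ n-\frac{k-1}2\Big\}<\iota. \tag{2}$$

This is possible. At $\eta=0$, the first requirement is $n<k/2$, and (2) is a rearrangement of (i). Note that $I\le d^{1-\eta}$.

**The reference law.** Let

$$\ell_0(w)=\int\ell(\langle\theta,x\rangle,y)\,\pi(d\theta),\qquad Q=\ell_0P_0.$$

The function $\ell_0$ depends only on $(|x|,y)$. Define

$$L_\theta(w)=\begin{cases}\ell(\langle\theta,x\rangle,y)/\ell_0(w)&\text{if }\ell_0(w)\ge1/2,\\ 1&\text{otherwise.}\end{cases}$$

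By rotation invariance, $P_\theta(\ell_0<1/2)=Q(\ell_0<1/2)$ for every $\theta$. Hence $L_\theta Q$ is a probability measure. Also $0\le L_\theta\le2M$ and $\int L_\theta\,d\pi=1$.

For unit vectors $\theta,\theta'$ and standard Gaussian $x$, we have

$$\mathbf E\,H_i(\langle\theta,x\rangle)H_j(\langle\theta',x\rangle)=\mathbf 1_{i=j}\langle\theta,\theta'\rangle^j. \tag{3}$$

The total variation distance between $P_\theta$ and $L_\theta Q$ is therefore at most

$$Q(\ell_0<1/2)\le4\,\mathbf E_{P_0}(\ell_0-1)^2\le4M\,\mathbf E_{\pi\otimes\pi}|\langle\theta,\theta'\rangle|^k\lesssim d^{-k/2}.$$

Replacing $P_\theta$ by $L_\theta Q$ changes the success probability by at most $d^{n-k/2+o(1)}$. **From now on, in the proof of Theorem 1, $P_\theta$ means $L_\theta Q$.** We use the same symbols for product laws on several samples. The symbol $\mathbf P$ denotes the joint law of $\theta$ and the stream.

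For a probability measure $p$ on the sphere, put

$$h_p(w)=\int L_\theta(w)\,p(d\theta)-1.$$

**Definition 2 (Flat measure).** A finite measure $\mu$ on the sphere is *$(J,B)$-flat with spread $u$* if $\mu\le e^J\pi$ and

$$\int e^{\langle v,\theta\rangle}\mu(d\theta)\le\exp(B+u|v|^2/d)\quad\text{for all }v\in\mathbb R^d.$$

We always have $1\le u\le d^{o(1)}$, and we usually omit $u$. Since $\int e^{\langle v,\theta\rangle}d\pi\le e^{|v|^2/(2d)}$, every $\mu\le e^J\pi$ is $(J,J)$-flat. Increasing any parameter preserves flatness.

**Definition 3 (Track).** A *track* of length $b\le N$ consists of the following:

- finite-valued variables $Y_0,\dots,Y_b$, where $Y_0$ is constant and $Y_{t+1}$ is a function of $(Y_t,w_{t+1})$;
- events $A_0\supseteq\dots\supseteq A_b$, where $A_t$ is determined by $(\theta,w_1,\dots,w_t)$.

Its measures are

$$\mu_t^z(d\theta)=\frac{\mathbf P(\theta\in d\theta,\ Y_t=z,\ A_t)}{Q(Y_t=z)},$$

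defined for those $z$ with positive denominator. The track is *flat* if all these measures are flat with the same parameters. A *thinning* is a track with the same variables and with events $A_t'\subseteq A_t$ such that $\mathbf P(A_b\setminus A_b')$ is negligible.

**Definition 4 (Overload).** A dyadic interval is a set of times $D=(a,b]\subseteq(0,N]$ whose length is a power of two dividing $a$. We define overload by induction on length.

Let $C_D(\sigma,\sigma')$ be the set of sample sequences on $D$ that take the algorithm from state $\sigma$ to state $\sigma'$. Let $C_D^\theta(\sigma,\sigma')$ be the subset on which no proper dyadic subinterval of $D$ is overloaded when the parameter is $\theta$. Set

$$\Lambda_D(\theta;\sigma,\sigma')=\frac{P_\theta(C_D^\theta(\sigma,\sigma'))}{Q(C_D(\sigma,\sigma'))},$$

with $0/0=0$. The interval $D$ is *overloaded* if $\Lambda_D(\theta;U_a,U_b)>e^I$.

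An interval of length one is never overloaded, because $2M\le e^I$.

### A.2 Preliminaries

We use three known inequalities.

**Entropy inequality.** For probability measures $\mu,\nu$,

$$\mathbf E_\mu f\le\mathrm{KL}(\mu\|\nu)+\log\mathbf E_\nu e^f.$$

**Transport on the sphere** [15]. Any $\theta\sim p$ can be coupled with $\theta_0\sim\pi$ so that $\mathbf E|\theta-\theta_0|^2\le2\,\mathrm{KL}(p\|\pi)/(d-2)$.

**Gaussian concentration.** Let $F$ be a mean-zero $C^2$ function of a standard Gaussian vector, with $\|\nabla^2F\|_{\rm op}\le\kappa$. Then

$$\mathbf E e^{tF}\le\exp\big(2t^2\,\mathbf E|\nabla F|^2\big)\qquad\text{whenever }|t|\kappa\le1/3. \tag{4}$$

This combines two results. The Maurey–Pisier inequality [16] gives $\mathbf Ee^{tF}\le\mathbf E\exp(\frac54t^2|\nabla F|^2)$. For $\kappa$-Lipschitz $\phi$ and $0\le 2a\kappa^2<1$, the bound of [17] gives $\mathbf Ee^{a\phi^2}\le\exp\big(a\mathbf E\phi^2/(1-2a\kappa^2)\big)$. We apply it to $\phi=|\nabla F|$.

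In Lemmas 1–3, assume that $J\ge\sqrt d$ and $\log^2d\le B\le d^{1-\eta/2}$. We call either of the following values *admissible* for $(J,B)$:

$$V=\big(B/d+d^{-1/2}\big)^k, \tag{5}$$

$$V=d^{-k/2-1}(B^2+J),\quad\text{provided $k$ is even and }B\lesssim\sqrt d. \tag{6}$$

The next two lemmas are proved in Appendix B.

**Lemma 1 (Moment gaps).** *Let $p$ be a $(J,B)$-flat probability measure and let $V$ be admissible. Set $\Delta_j=\|\int\theta^{\otimes j}\,d(p-\pi)\|_F^2$. Then $\sup_{j\ge k}\Delta_j\lesssim V$.*

**Lemma 2 (One sample).** *There is a number $m_0$, depending only on $d,B,u,M$, with $d/B\lesssim m_0\le d/B$, such that the following holds. For every $(J,B)$-flat probability measure $p$, every admissible $V$, and every $m\in[1,m_0]$,*

$$\log\mathbf E_Q\,e^{mh_p}\lesssim m^2V.$$

### A.3 Main Proofs

The proof of Theorem 1 has five steps.

- Lemma 3 improves the flatness of a track.
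- Lemma 4 iterates this improvement.
- Lemma 5 is the splicing inequality.
- Lemma 6 shows that overloads are unlikely.
- We conclude that the output has small correlation with $\theta$.

**Lemma 3 (Flattening).** *Let $V$ be admissible for $(J,B)$. Every $(J,B)$-flat track has a $(J,B')$-flat thinning with*

$$B'\lesssim1+\frac{dNV}{B}.$$

*Proof.* Let $\nu$ be the law of $\xi=\sqrt B\,\theta+g$, where $\theta\sim\pi$ and $g\sim N(0,\mathrm{Id})$ are independent. The density of $N(\sqrt B\theta,\mathrm{Id})$ with respect to $\nu$ is $e^{\sqrt B\langle\xi,\theta\rangle}/\mathcal Z(\xi)$, where $\mathcal Z(\xi)=\int e^{\sqrt B\langle\xi,\theta\rangle}d\pi\ge1$. Define

$$K(\xi,\theta)=\frac{e^{\sqrt B\langle\xi,\theta\rangle}}{\mathcal Z(\xi)}\,\mathbf 1\{\sqrt B\langle\xi,\theta\rangle\le2B\},\qquad W_t(\xi)=\int K(\xi,\theta)\,\mu_t(d\theta),$$

where $\mu_t=\mu_t^{Y_t}$. Then $K\le e^{2B}$ and $W_0\le1$.

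Let $r$ be the number $m_0$ that Lemma 2 gives for $(J+3B,4B)$. The change of constants affects none of its estimates. We have $r\ge2$ and $d/B\lesssim r\le d/B$. Set

$$\omega_t=\|W_t\|_{L^r(\nu)},\qquad\Psi_t=\mathbf E_Q\,\omega_t^r.$$

Note that $\omega_t$ is a function of $Y_t$.

*Step 1: the moment grows slowly.* Since $A_{t+1}\subseteq A_t$, for each $\xi$ we have

$$W_{t+1}(\xi)\le\mathbf E_Q\Big[\int K(\xi,\theta)L_\theta(w_{t+1})\,\mu_t(d\theta)\ \Big|\ Y_{t+1}\Big].$$

If $W_t(\xi)<1/(2M)$, the inner integral is at most $1$. Otherwise it equals $W_t(\xi)(1+h_p(w_{t+1}))$, where

$$p=\frac{K(\xi,\cdot)\,\mu_t}{W_t(\xi)}\le2Me^{2B}\mu_t\le e^{3B}\mu_t.$$

This $p$ is $(J+3B,4B)$-flat. By Lemma 2, $\mathbf E_Q(1+h_p)^r\le e^{r^2V'}$ for a fixed $V'\lesssim V$. Jensen's inequality gives $\Psi_{t+1}\le e^{r^2V'}\Psi_t+1$. Therefore

$$\Psi_t\le(N+1)e^{Nr^2V'}. \tag{7}$$

*Step 2: a small moment implies flatness.* Fix $v\in\mathbb R^d$. Multiplying $N(\sqrt B\theta,\mathrm{Id})$ by $e^{\langle v,\xi\rangle/\sqrt B}$ shifts its mean by $v/\sqrt B$ and multiplies its mass by $e^{\langle v,\theta\rangle+|v|^2/(2B)}$. Under the shifted law, $\sqrt B\langle\xi,\theta\rangle$ is Gaussian with mean $B+\langle v,\theta\rangle$. Hence

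$$\int e^{\langle v,\xi\rangle/\sqrt B}\,W_t\,d\nu\ \ge\ \tfrac12e^{|v|^2/(2B)}\int_{\langle v,\theta\rangle\le B}e^{\langle v,\theta\rangle}\,d\mu_t.$$

By Hölder's inequality, the left side is at most

$$\omega_t\exp\Big(\frac r{r-1}\cdot\frac{|v|^2}2\Big(\frac1B+\frac1d\Big)\Big).$$

It follows that

$$\int_{\langle v,\theta\rangle\le B}e^{\langle v,\theta\rangle}\,d\mu_t\le2\omega_t\exp\Big(\Big(1+\frac d{Br}\Big)\frac{|v|^2}d\Big). \tag{8}$$

The integral over $\{\langle v,\theta\rangle>B\}$ is at most $e^{-B}\int e^{2\langle v,\theta\rangle}d\mu_t\le e^{4u|v|^2/d}$. Thus $\mu_t$ is $(J,\log(2\omega_t+1))$-flat with spread $4u+1+d/(Br)=d^{o(1)}$.

*Step 3: discard the exceptional states.* Let $B_1=2NrV'+\log^2d$. Taking $v=0$ in (8) shows that $\mu_t$ has mass at most $2\omega_t$. By (7),

$$\mathbf P(A_t,\ \omega_t>e^{B_1})\le2\,\mathbf E_Q\big[\omega_t\mathbf 1\{\omega_t>e^{B_1}\}\big]\le2\Psi_te^{-(r-1)B_1}\le2(N+1)e^{-\log^2d}.$$

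The events $A_t'=A_t\cap\{\omega_\tau\le e^{B_1}\text{ for all }\tau\le t\}$ therefore give the required thinning, with $B'=B_1+2$. ∎

**Lemma 4 (Iterated flattening).** *Let $B_*=1+T\sqrt d$ in case (i), and let $B_*=1+\sqrt{TI}$ in case (ii). Suppose that all measures of a track are at most $e^J\pi$, where $I\le J\lesssim I$. Then it has a $(J,B)$-flat thinning with $\log^2 d\le B\lesssim B_*$. Moreover, some admissible $V$ satisfies*

$$\frac{SB_*}d+\frac{dNV}{B_*}\lesssim d^{-c_1}I \tag{9}$$

*for a constant $c_1>0$.*

*Proof.* Start with $B=J$. When $\sqrt d\le B\lesssim I$, Lemma 3 and (5) give

$$B'\lesssim1+B\cdot\frac Nd\Big(\frac Id\Big)^{k-2}\lesssim1+d^{-\eta(k-2)}B.$$

Apply the lemma repeatedly, increasing $B$ to $\sqrt d$ whenever it falls below that value. After a constant number of applications, $B=d^{1/2+o(1)}$. One more application gives $B\lesssim1+T\sqrt d$. Since the number of applications is constant, the spread remains $d^{o(1)}$ and the discarded probability remains negligible.

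In case (i), stop here and use (5), so that $V\lesssim d^{-k/2}$. The first term of (9) is controlled by (2). The second is $\lesssim dT/B_*\le\sqrt d$, which suffices because $\iota>1/2$.

In case (ii), continue with (6). For $\max\{B_*,\log^2 d\}\le B\lesssim\sqrt d$, Lemma 3 gives

$$B'\lesssim1+TB+TI/B\lesssim TB+B_*.$$

Since $T$ is polynomially small, a constant number of further applications gives $B\lesssim B_*$. Then $V\lesssim d^{-k/2-1}I$. The two terms of (9) are $\lesssim d^{1/4}\sqrt I$ and $\lesssim TI/B_*\le\sqrt I$, respectively. Again $\iota>1/2$ suffices. ∎

Now fix a dyadic interval $D=(a,b]$. Let $\mathcal E_D$ be the event that $D$ is overloaded, but no proper dyadic subinterval of $D$ and no dyadic interval inside $(0,a]$ is overloaded. Assume that $\mathbf P(\mathcal E_D)>0$. Write $\mathbf P'$ and $\mathbf E'$ for probability and expectation given $\mathcal E_D$.

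The *anchors* of a time $t$ are the times $2^i\lfloor t/2^i\rfloor$ for $i\ge0$. They include $t$ itself. For $a\le t<b$, let $Z_t$ consist of the final state $U_b$ and the states at all anchors of $t$. We use three elementary properties.

- The tuple $Z_t$ determines $Z_a$.
- If $t+1<b$, then $Z_{t+1}$ is a function of $(Z_t,w_{t+1})$.
- If a dyadic interval $(a',b']$ has $a'\le t<b'$, then $a'$ is an anchor of $t$.

Define

$$p_t=\mathbf P'(\theta\in\cdot\mid Z_t),\qquad\beta_t=\mathbf E'\,\mathrm{KL}\big(\mathbf P'(w_{t+1}\in\cdot\mid Z_t)\,\big\|\,Q\big).$$

**Lemma 5 (Splicing).** *There is a finite number $\Gamma$ such that*

$$I\le\Gamma\le\sum_{t=a}^{b-1}\mathbf E'h_{p_t}(w_{t+1}),\qquad\sum_{t=a}^{b-1}\beta_t\le S+\log\frac1{\mathbf P(\mathcal E_D)}+\Gamma.$$

*Proof.* Write $C=C_D(U_a,U_b)$ and $C^\theta=C_D^\theta(U_a,U_b)$. Condition on $\theta$ and the samples up to time $a$, and sum over the possible values of $U_b$. This gives $\mathbf E[\mathbf 1_{\mathcal E_D}/P_\theta(C^\theta)]\le2^S$. By Jensen's inequality,

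$$\mathbf E'\log\frac1{P_\theta(C^\theta)}\le S+\log\frac1{\mathbf P(\mathcal E_D)}. \tag{10}$$

Under $\mathbf P'$, given $(\theta,Z_a)$, the samples in $D$ have law $P_\theta$ conditioned on $C^\theta$. Suppose that we also know $w_{a+1},\dots,w_t$. The remaining constraints are that the run ends at $U_b$, and that no proper dyadic subinterval ending after $t$ is overloaded. By the third property of anchors, these constraints depend on the past only through $(\theta,Z_t)$. The chain rule therefore gives

$$\mathbf E'\log\frac1{P_\theta(C^\theta)}=\sum_t\mathbf E'\,\mathrm{KL}\big(\mathbf P'(w_{t+1}\in\cdot\mid\theta,Z_t)\,\big\|\,P_\theta\big)=\sum_t(\beta_t-\gamma_t), \tag{11}$$

where

$$\gamma_t=\mathbf E'\log L_\theta(w_{t+1})-\mathbf E'\,\mathrm{KL}\big(\mathbf P'(\theta\in\cdot\mid Z_t,w_{t+1})\,\big\|\,p_t\big).$$

The last term is the conditional mutual information of $\theta$ and $w_{t+1}$ given $Z_t$. All these quantities are finite, by (10) and $L_\theta\le2M$.

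Set $\Gamma=\sum_t\gamma_t$. Equations (10) and (11) prove the bound on $\sum_t\beta_t$. The entropy inequality, applied in the variable $\theta$, gives

$$\gamma_t\le\mathbf E'\log\big(1+h_{p_t}(w_{t+1})\big)\le\mathbf E'h_{p_t}(w_{t+1}).$$

It remains to show that $I\le\Gamma$. Construct a process $\mathcal R$ that does not involve $\theta$. Draw $Z_a$ from its law under $\mathbf P'$. At each time $t$, draw $w_{t+1}$ from $\mathbf P'(w_{t+1}\in\cdot\mid Z_t)$ and update the states by running the algorithm. The proposed final state recorded in $Z_a$ stays fixed.

By induction, each pair $(Z_t,w_{t+1})$ has the same law under $\mathcal R$ as under $\mathbf P'$. At $t=b-1$, this shows that the run ends at the proposed final state almost surely. Thus, given $Z_a$, the samples generated by $\mathcal R$ lie in $C$. A law supported on $C$ has divergence at least $\log(1/Q(C))$ from $Q$, so

$$\mathbf E'\log\frac1{Q(C)}\le\mathbf E'\,\mathrm{KL}\big(\mathcal R(\cdot\mid Z_a)\,\|\,Q\big)=\sum_t\beta_t.$$

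Subtracting (11) gives $\mathbf E'\log\Lambda_D\le\Gamma$. On $\mathcal E_D$ we have $\log\Lambda_D>I$. ∎

**Lemma 6 (Overload probability).** *For all large $d$ and every dyadic interval $D$, we have $\mathbf P(\mathcal E_D)\le d^{-k}$.*

*Proof.* Suppose that $\mathbf P(\mathcal E_D)>d^{-k}$, and fix $t\in[a,b)$.

*Step 1: a track that ends in $Z_t$.* For $\tau\le b$, let $Y_\tau$ consist of $U_\tau$ and the states at those anchors of $t$ that are at most $\tau$. Let $A_\tau$ be the event that no dyadic interval inside $(0,\tau-1]$ is overloaded. This is a track with $Y_b=Z_t$. Since dyadic intervals are nested or disjoint, $\mathcal E_D\subseteq A_b$.

For $\tau\ge1$, partition $(0,\tau]$ into $O(\log^2N)$ dyadic intervals. Do this so that all recorded times are endpoints and the last interval has length one. On $A_\tau$, none of these intervals or their dyadic subintervals is overloaded.

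Fix $\theta$ and the states at all endpoints. By Definition 4 and independence of the samples, the $P_\theta$-probability of these states together with $A_\tau$ is at most $e^{O(I\log^2N)}$ times their $Q$-probability. Summing over the unrecorded states shows that all measures of the track are at most $e^J\pi$, with $J=O(I\log^2N)$.

*Step 2: $p_t$ is close to a flat measure.* Apply Lemma 4. Let $A'$ be the last event of the thinning, and let $\mu^z$ be its last measures. Put

$$\alpha(z)=\frac{\mathbf P(Z_t=z,\ \mathcal E_D,\ A')}{Q(Z_t=z)}.$$

If $\alpha(Z_t)\ge e^{-\log^2d}$, let $\tilde p_t$ be the law of $\theta$ given $Z_t$, $\mathcal E_D$ and $A'$. Then $\tilde p_t\le e^{\log^2d}\mu^{Z_t}$. Otherwise let $\tilde p_t=\pi$. In either case, $\tilde p_t$ is $(2J,2B)$-flat. Moreover,

$$\mathbf E'\,\mathrm{TV}(p_t,\tilde p_t)\le2\,\mathbf P'(\text{not }A')+d^ke^{-\log^2d},$$

which is negligible. Since $L_\theta\le2M$, replacing $p_t$ by $\tilde p_t$ changes $\mathbf E'h_{p_t}(w_{t+1})$ negligibly.

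*Step 3: the memory budget.* Let $m=\min\{m_0,d/B_*\}$, with $m_0$ from Lemma 2 for $(2J,2B)$. Then $m\gtrsim d/B_*$ and $m\ge2$. Given $Z_t$, the measure $\tilde p_t$ is fixed. The entropy inequality in the variable $w_{t+1}$ and Lemma 2 yield

$$\mathbf E'h_{\tilde p_t}(w_{t+1})\le\frac{\beta_t}m+d^{o(1)}mV.$$

Sum over $t$ and use Lemma 5:

$$\Gamma\le\frac{S+k\log d+\Gamma}m+d^{o(1)}mNV+1.$$

Since $m\ge2$, this and (9) imply

$$I\le\Gamma\lesssim1+\frac{SB_*}d+\frac{dNV}{B_*}\lesssim1+d^{-c_1}I.$$

This is a contradiction for large $d$. ∎

**Proof of Theorem 1.** If some interval is overloaded, choose one with the earliest right endpoint, and the shortest among those. Its event $\mathcal E_D$ occurs. There are fewer than $2N$ dyadic intervals, so by Lemma 6 an overload has probability at most $2Nd^{-k}$.

If no overload occurs, then neither $(0,N]$ nor any of its dyadic subintervals is overloaded. Hence, for every $\theta$ and every state $\sigma$,

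$$P_\theta(U_N=\sigma,\ \text{no overload})\le e^IQ(U_N=\sigma).$$

For a fixed unit vector $\hat\theta$, we have $\pi(\langle\theta,\hat\theta\rangle^2\ge4I/d)\le2e^{-2I}$. Integrate over $\theta$ and sum over $\sigma$. After undoing the modification of the sample law in Section A.1, we obtain

$$\mathbf P\big(\langle\theta,\hat\theta\rangle^2\ge4I/d\big)\le2e^{-I}+2Nd^{-k}+d^{n-k/2+o(1)}.$$

Since $I\le d^{1-\eta}$ and $n<k/2$, the theorem follows. ∎

**Proof of Proposition 1.** Here we use the original law (1). The mean of $G_j(v;w)$ is $\langle\theta,v\rangle^{j-1}\theta$.

For every tensor $A$, we have $\mathbf E_{P_0}\langle\mathbf H_k,A\rangle^2\le\|A\|_F^2$. Also $\ell\le M$ and $\zeta_k^2\le M$. Thus $G_j$ has variance $\lesssim d^{(k-j)/2}$ in every unit direction. By Markov's inequality, with probability $1-o(1)$ the error $e$ of every batch average satisfies

$$|e|\le d^{1/2-j/4-\epsilon},\qquad|\langle e,\theta\rangle|\le d^{-j/4-\epsilon}.$$

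Let $\alpha=|\langle v,\theta\rangle|$. If $\alpha^{j-1}\ge2d^{-j/4-\epsilon}$, the next value of $\alpha$ is at least

$$\tfrac14\min\{1,\ \alpha^{j-1}d^{j/4-1/2+\epsilon}\}.$$

For even $k$, the initial value is at least $d^{-1/2-\epsilon/2}$ with probability $1-o(1)$. For odd $k$, the first batch gives $\alpha\ge d^{-1/4}$. From these values, each step replaces $\alpha$ by at least $\frac14\min\{1,d^\epsilon\alpha\}$. After $\lceil1/\epsilon\rceil$ such steps, $\alpha\ge1/4$. Every later step gives $\alpha=1-o(1)$, because $|e|=o(1)$.

The algorithm stores only $v$ and a running sum. With probability $1-o(1)$, all entries are at most $d^C$. Rounding to multiples of $d^{-C}$, for a large constant $C$, does not affect the estimates. Thus $O(d\log d)$ bits suffice. ∎

## B Proofs of Lemmas

We begin with an observation used in both proofs. Suppose that a random vector $\xi$ satisfies $\mathbf Ee^{\langle v,\xi\rangle}\le\exp(B_0+u|v|^2/d)$ for all $v$. Let $\Pi$ be an orthogonal projection of rank $R$. Take $v=\sqrt{d/(4u)}\,\Pi g$ and average over a standard Gaussian $g$. This gives

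$$\mathbf E\exp\Big(\frac{d|\Pi\xi|^2}{8u}\Big)\le e^{B_0}\,2^{R/2}. \tag{12}$$

The hypothesis holds with $B_0=rB$ when $\xi=\sum_{i\le r}a_i\theta_i$, where $\sum_i a_i^2=1$ and the $\theta_i$ are independent draws from a $(J,B)$-flat probability measure.

### B.1 Proof of Lemma 1

Let $\theta,\theta'\sim p$ be independent and put $\rho=\langle\theta,\theta'\rangle$. Let $\rho_0$ be the corresponding overlap under $\pi$. By rotation invariance,

$$\Delta_j=\mathbf E\rho^j-\mathbf E\rho_0^j\le\mathbf E|\rho|^j. \tag{13}$$

*The general bound.* Set

$$R=\lceil B\rceil,\qquad A=8u\Big(1+\frac{R(B+\log^2d)}d\Big),\qquad t^2=\frac{4uA(1+\log^2d)}d.$$

Then $t\lesssim B/d+d^{-1/2}$. Draw $\theta_1,\dots,\theta_R,\theta'$ independently from $p$, and let $\xi=R^{-1/2}\sum_i\theta_i$. By Jensen's inequality,

$$\mathbf P(\rho>t)^R\le\mathbf P(\langle\theta_i,\theta'\rangle>t\text{ for all }i)\le\mathbf P(\langle\xi,\theta'\rangle>\sqrt R\,t).$$

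By (12), $\mathbf P(|\xi|^2>A)\le e^{-R\log^2d}$. For fixed $\xi$ with $|\xi|^2\le A$, flatness and a Chernoff bound give

$$\mathbf P(\langle\xi,\theta'\rangle>\sqrt R\,t)\le\exp\Big(B-\frac{dRt^2}{4uA}\Big)\le e^{-R\log^2d}.$$

Hence $\mathbf P(\rho>t)\le2e^{-\log^2d}$. The lower tail is treated identically. With (13), this proves the lemma for (5).

*The bound for even $k$.* Now $B\lesssim\sqrt d$, so $|\rho|,|\rho_0|\lesssim d^{-1/2}$ outside a negligible event. For $j>k$, this gives $\Delta_j\lesssim d^{-(k+1)/2}\le d^{-k/2-1}J$. It remains to bound $\Delta_k$.

Couple $\theta\sim p$ with $\theta_0\sim\pi$ so that $\delta=\theta-\theta_0$ satisfies $\mathbf E|\delta|^2\lesssim J/d$. Let primes denote an independent copy of the coupling. With $\rho_0=\langle\theta_0,\theta_0'\rangle$, we have

$$\rho=\rho_0+e,\qquad e=\langle\delta,\theta_0'\rangle+\langle\theta_0,\delta'\rangle+\langle\delta,\delta'\rangle.$$

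By Taylor's theorem, up to a negligible error,

$$\Delta_k\le k\,\mathbf E[\rho_0^{k-1}e]+d^{-(k-2)/2+o(1)}\,\mathbf Ee^2. \tag{14}$$

We first bound $\mathbf Ee^2$. Let $\Sigma=\mathbf E\delta\delta^T\preceq2\,\mathbf E\theta\theta^T+2\,\mathrm{Id}/d$. By (12) and Jensen's inequality, the $i$ largest eigenvalues of $\mathbf E\theta\theta^T$ sum to at most $8u(B+i)/d$. Thus the $i$-th eigenvalue of $\Sigma$ is $\lesssim(1+B/i)/d$. Also $\operatorname{tr}\Sigma\lesssim J/d$. Splitting the sum of squared eigenvalues at $i=B$ gives $\|\Sigma\|_F^2\lesssim(B^2+J)/d^2$. Hence

$$\mathbf Ee^2\le3\Big(\frac{2\operatorname{tr}\Sigma}d+\|\Sigma\|_F^2\Big)\lesssim\frac{B^2+J}{d^2}.$$

Next consider the linear term of (14). Averaging over $\theta_0'$ gives

$$\mathbf E[\rho_0^{k-1}\langle\delta,\theta_0'\rangle]=\mathbf E\rho_0^k\cdot\mathbf E\langle\delta,\theta_0\rangle\le0.$$

The same holds for the second summand of $e$.

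For the third summand, let $\kappa$ be the largest eigenvalue of the kernel $\langle\theta_0,\theta_0'\rangle^{k-1}$ on $L^2(\pi)$. Applying this kernel to the coordinates of $\mathbf E[\delta\mid\theta_0]$ gives

$$\mathbf E[\rho_0^{k-1}\langle\delta,\delta'\rangle]\le\kappa\,\mathbf E|\delta|^2.$$

The kernel is odd and rotation invariant. Its nonzero eigenvalues therefore belong to spaces of spherical harmonics of odd degree, each of dimension at least $d$. It follows that $d\kappa^2\le\mathbf E\rho_0^{2k-2}\lesssim d^{-(k-1)}$, so $\kappa\lesssim d^{-k/2}$.

Substituting these bounds into (14) gives $\Delta_k\lesssim d^{-k/2-1}(B^2+J)$. ∎

### B.2 Proof of Lemma 2

Fix $y$ and write $g=\ell(\cdot,y)$. For a bounded function $f$ on $\mathbb R$, define

$$F[f](x)=\int f(\langle\theta,x\rangle)\,(p-\pi)(d\theta).$$

This has mean zero for standard Gaussian $x$. We split $g$ into a smooth part and a rapidly oscillating part.

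Let $\mathcal G_t$ denote convolution with $N(0,t)$. We use the elementary bounds

$$\|(\mathcal G_tf)'\|_\infty\le t^{-1/2}\|f\|_\infty,\qquad\|(\mathcal G_tf)''\|_\infty\le t^{-1}\|f\|_\infty,\qquad\|f-\mathcal G_tf\|_\infty\le\tfrac t2\|f''\|_\infty.$$

Set $q=\lceil\sqrt{\log d}\rceil$ and $\tau=\exp(-(\log d)^{2/3})$. Define

$$g_{\rm hi}=(1-\mathcal G_\tau)^qg,\qquad g_{\rm lo}=g-g_{\rm hi}=\mathcal G_\tau\sum_{i<q}(1-\mathcal G_\tau)^ig.$$

Then $\|g_{\rm hi}\|_\infty\le2^qM\lesssim1$ and $\|g_{\rm lo}'\|_\infty,\|g_{\rm lo}''\|_\infty\lesssim1$. Writing $\mathcal G_{1/2}=\mathcal G_{1/(2q)}^{\,q}$ gives

$$\|\mathcal G_{1/2}\,g_{\rm hi}\|_\infty\le M(\tau q)^q, \tag{15}$$

which is negligible.

*Step 1: many draws from $p$ are well conditioned.* Let $R$ be the largest even integer with

$$R(B+3+\log^2d)\le\frac d{3072u^2}.$$

Then $d/B\lesssim R\le d/B$. Let $\mathsf G$ be the Gram matrix of $R$ independent draws from $p$. We claim that

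$$\mathbf P(\|\mathsf G-\mathrm{Id}\|_{\rm op}>1/2)\le e^{-R\log^2d}. \tag{16}$$

The matrix $\mathsf G-\mathrm{Id}$ is four times the average, over subsets $E\subseteq[R]$, of its $E\times E^c$ block padded with zeros. So on the event in (16), one of these blocks has norm above $1/8$. Passing to $1/4$-nets, we find unit vectors $a$ and $b$, from at most $18^R$ choices of $(E,a,b)$, such that

$$\langle\xi,\xi'\rangle>\frac1{16},\qquad\xi=\sum_{i\in E}a_i\theta_i,\quad\xi'=\sum_{i\notin E}b_i\theta_i.$$

For each fixed choice, $\xi$ and $\xi'$ are independent. Let $t=d/(96u^2)$. Apply flatness to $\xi'$. Then apply (12) to $\xi$, using Jensen's inequality with exponent $8u^2t^2/d^2\le1$. This gives

$$\mathbf Ee^{t\langle\xi,\xi'\rangle}\le e^{|E^c|B}\,\mathbf Ee^{ut^2|\xi|^2/d}\le\exp(RB+3u^2t^2/d).$$

Each choice therefore has probability at most $\exp(RB-d/(3072u^2))$. A union bound proves (16).

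*Step 2: the oscillating part is negligible.* Since $R$ is even,

$$\Big\|\int g_{\rm hi}(\langle\theta,x\rangle)\,p(d\theta)\Big\|_{L^R}^R=\mathbf E_{\theta_1,\dots,\theta_R}\,\mathbf E_{z\sim N(0,\mathsf G)}\prod_{i\le R}g_{\rm hi}(z_i).$$

When $\mathsf G\succeq\mathrm{Id}/2$, the vector $z$ is the sum of a Gaussian vector and independent $N(0,\mathrm{Id}/2)$ noise. Integrating out this noise bounds the inner expectation by $\|\mathcal G_{1/2}g_{\rm hi}\|_\infty^R$. Otherwise we bound it by $(2^qM)^R$.

By (15) and (16), the $L^R$ norm is negligible. The same holds with $\pi$ in place of $p$. Hence $\|F[g_{\rm hi}]\|_{L^R}\le\varepsilon_d$ for a negligible $\varepsilon_d>0$.

Set $m_0=R/(2^{q+4}M)$. By Markov's inequality, $|F[g_{\rm hi}]|\le3\varepsilon_d$ except with probability $e^{-R}$. Also $|F[g_{\rm hi}]|\le2^{q+1}M$ everywhere. For $m\le m_0$, it follows that

$$\mathbf E\cosh(4mF[g_{\rm hi}])-1\le\cosh(12m\varepsilon_d)-1+e^{-R/2}, \tag{17}$$

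which is negligible.

*Step 3: the smooth part concentrates.* By (12) with a rank-one projection, $\|\int\theta\theta^Tdp\|_{\rm op}\lesssim B/d$. Hence $\|\nabla^2F[g_{\rm lo}]\|_{\rm op}\lesssim B/d$.

Let $a_j$ be the Hermite coefficients of $g_{\rm lo}$. By (3),

$$\mathbf E|\nabla F[g_{\rm lo}]|^2=\sum_{j\ge1}j\,a_j^2\,\Delta_j.$$

For $1\le j<k$, Condition 2 and Gaussian integration by parts give

$$a_j=-\frac{(\mathcal G_1g_{\rm hi})^{(j)}(0)}{\sqrt{j!}}.$$

This is negligible by (15), since $\mathcal G_1=\mathcal G_{1/2}\mathcal G_{1/2}$. Also $\Delta_j\le1$. By Lemma 1, the terms with $j\ge k$ sum to at most $\|g_{\rm lo}'\|_\infty^2\sup_{j\ge k}\Delta_j\lesssim V$.

Decrease $m_0$ by a factor $d^{o(1)}$ so that (4) applies with $t=\pm4m$. For $m\le m_0$ we obtain

$$\mathbf E\cosh(4mF[g_{\rm lo}])\le e^{m^2V'},\qquad V'\lesssim V. \tag{18}$$

Both (17) and (18) are uniform in $y$.

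*Step 4: return to $Q$.* We have $h_p=F[g]/\ell_0$ on $\{\ell_0\ge1/2\}$, and $h_p=0$ elsewhere. Hence $|h_p|\le2|F[g]|$. Also $\mathbf E_Qh_p=0$ and $Q\le MP_0$. The inequality $e^x\le1+x+2(\cosh x-1)$ gives

$$\mathbf E_Qe^{mh_p}\le1+2M\big(\mathbf E_{P_0}\cosh(2mF[g])-1\big).$$

By convexity,

$$2\cosh(2mF[g])\le\cosh(4mF[g_{\rm lo}])+\cosh(4mF[g_{\rm hi}]).$$

By (17) and (18), up to a negligible error,

$$\mathbf E_Qe^{mh_p}\le1+M(e^{m^2V'}-1)\le e^{Mm^2V'}.$$

Since $m\ge1$ and $V\ge d^{-k/2-1}$, the negligible error is absorbed in the bound $\log\mathbf E_Qe^{mh_p}\lesssim m^2V$. ∎
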